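# A short proof of the decay rate of the GMRES residual when the FOM iterates are bounded

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of Novati states that, for a solvable equation whose compact operator has singular values in $\ell_p$, the GMRES residual norms are also in $\ell_p$. Its proof relies on the assertion that the iterates of the Full Orthogonalization Method (FOM) are bounded. Assuming this boundedness, we prove in a few lines the stronger fact that the $m$-th residual norm is at most a constant times the $(m+1)$-st singular value. We also show that the assumption cannot be omitted: as printed, the theorem is false, even when the Krylov subspaces have dense union. For self-adjoint operators it holds as printed. Finally, for compact operators of infinite rank whose Krylov subspaces have dense union, we give a short proof that the Arnoldi algorithm recovers the singular values.

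**Keywords.** Linear ill-posed problem, Compact operator, Singular values, FOM, GMRES.

## 1 Introduction

Let $A$ be a compact linear operator on a Hilbert space $\mathcal H$, with singular values $\sigma_1\ge\sigma_2\ge\dots$, and suppose that the equation

$$Af=g \tag{1}$$

has a solution $f\in\mathcal H$. The typical example is a first kind integral equation with square integrable kernel. GMRES [13] and FOM [12] look for approximate solutions in the Krylov subspaces generated by $A$ and $g$, and do not need the adjoint of $A$. We write $\rho_m$ for the norm of the $m$-th GMRES residual and $x_m$ for the $m$-th FOM iterate.

The main result of Novati [11, Theorem 15] is that, for every $p>0$,

$$\{\sigma_m\}_{m\ge1}\in\ell_p\quad\Longrightarrow\quad\{\rho_m\}_{m\ge1}\in\ell_p. \tag{2}$$

Its only stated condition on $g$ is the Picard condition, which holds whenever (1) is solvable. The proof starts from the assertion, made at the beginning of [11, §4], that

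$$\text{the FOM iterates exist and }\ \|x_m\|\le M\ \text{ for all } m. \tag{B}$$

It then bounds $\rho_m$ by means of a subdiagonal entry of the Arnoldi matrix. Following Moret [10], products of these entries are written as determinants and compared with products of singular values. A majorization lemma finally converts products into sums of powers. We know of no other proof for general compact operators. An $\ell_p$ theory for LSQR was later developed in [3].

In this paper we replace that argument by the inequality

$$\rho_m\le\sigma_{m+1}\max_{0\le j\le m}\|f-x_j\|, \tag{3}$$

valid whenever $x_0,\dots,x_m$ exist. Besides the singular value expansion, its proof uses only Pythagoras' theorem, the triangle inequality, and the fact that $m$ homogeneous linear equations in $m+1$ unknowns have a nonzero solution. Under (B) it gives $\rho_m=O(\sigma_{m+1})$, and hence (2) for all $p>0$ at once.

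We stress that (B) is a hypothesis here, whereas in [11] it is inferred from the convergence of GMRES. That inference is not valid, and **without an additional hypothesis (2) is false**. One obstruction is already known: $f$ may lie outside the closure of the union of the Krylov subspaces [2]. We show that excluding it is not enough. The residual can converge arbitrarily slowly even if that union is dense, the singular values belong to every $\ell_p$, and the GMRES iterates converge to $f$. The printed statement therefore cannot be proved. What we prove is the theorem with the premise of its original proof made explicit, and with a stronger conclusion.

Section 2 fixes the notation. Section 3 contains the proof of (3) and treats self-adjoint operators, for which (B) is not needed. The counterexamples are in Section 4. In Section 5 we derive the singular value approximation results of [11] from a standard compactness argument. The proof of (3) does not depend on Sections 4 and 5.

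## 2 The FOM and GMRES approximations

The space $\mathcal H$ is complex and separable, and its scalar product is linear in the first argument. We write the singular value expansion of $A$ as

$$Ax=\sum\nolimits_{n\ge1}\sigma_n\langle x,\varphi_n\rangle\psi_n, \tag{4}$$

with orthonormal systems $\{\varphi_n\}$ and $\{\psi_n\}$. If $A$ has finite rank $d$, we put $\sigma_n=0$ and $\varphi_n=\psi_n=0$ for $n>d$. It follows from (4) that

$$\|Ax\|\le\sigma_{m+1}\|x\|\qquad\text{if } x\perp\varphi_1,\dots,\varphi_m. \tag{5}$$

For $p>0$, the notation $A\in\mathcal C_p(\mathcal H)$ means that $\sum_n\sigma_n^p<\infty$.

Let $\mathcal K_0=\{0\}$ and $\mathcal K_m=\operatorname{span}\{g,Ag,\dots,A^{m-1}g\}$, and let $P_m$ be the orthogonal projection onto $\mathcal K_m$. A GMRES iterate $f_m\in\mathcal K_m$ is a vector attaining

$$\rho_m=\min_{x\in\mathcal K_m}\|g-Ax\|.$$

A FOM iterate is a vector $x_m$ such that

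$$x_m\in\mathcal K_m,\qquad g-Ax_m\perp\mathcal K_m. \tag{6}$$

Thus $x_0=0$, while for $m\ge1$ such a vector need not exist. If there are several, any one may be chosen. As long as $\dim\mathcal K_m=m$, the Arnoldi vectors $w_1,\dots,w_m$ are obtained by orthonormalizing $g,\dots,A^{m-1}g$. In Sections 4 and 5 we also use the condition

$$\bigcup\nolimits_m\mathcal K_m\ \text{ is dense in }\mathcal H. \tag{D}$$

## 3 Convergence of the residual

**Theorem 1** *Let $A$ be compact and let $Af=g$. If the FOM iterates $x_0,\dots,x_m$ exist, then*

$$\rho_m\le\sigma_{m+1}\max_{0\le j\le m}\|f-x_j\|.$$

*In particular, if (B) holds, then $\rho_m\le(\|f\|+M)\,\sigma_{m+1}$ for every $m$, and $\{\rho_m\}_{m\ge1}\in\ell_p$ whenever $A\in\mathcal C_p(\mathcal H)$, $p>0$.*

**Proof.** The residual $r_j=g-Ax_j=A(f-x_j)$ lies in $\mathcal K_{j+1}$ and is orthogonal to $\mathcal K_j$. Hence $r_0,\dots,r_m$ are mutually orthogonal.

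Choose scalars $\alpha_0,\dots,\alpha_m$, not all zero, such that

$$y=\sum\nolimits_{j=0}^m\alpha_j(f-x_j)\ \perp\ \varphi_1,\dots,\varphi_m.$$

This is possible because there are $m$ equations and $m+1$ unknowns. Scale them so that $\sum_j|\alpha_j|=1$. Then the vector $\sum_j|\alpha_j|x_j\in\mathcal K_m$ has residual $\sum_j|\alpha_j|r_j$. By the minimality of $\rho_m$, Pythagoras' theorem and (5),

$$\rho_m\le\Big\|\sum\nolimits_j|\alpha_j|r_j\Big\|=\Big\|\sum\nolimits_j\alpha_jr_j\Big\|=\|Ay\|\le\sigma_{m+1}\|y\|\le\sigma_{m+1}\max_{0\le j\le m}\|f-x_j\|.\qquad■$$

Both ingredients are classical. The dimension count is the one behind the Courant–Fischer principle, and averaging iterates with orthogonal residuals is the idea of residual smoothing (see e.g. [14]). We have not found their combination (3) in the literature.

**Remark 2** Under (B), solvability is automatic, so nothing is lost by assuming $Af=g$ in place of the Picard condition. Indeed, let $f$ be the weak limit of a subsequence of $\{x_m\}$. Then $g-Af$ belongs to the closure of $\bigcup_k\mathcal K_k$, and by (6) it is orthogonal to every $\mathcal K_k$. Hence it vanishes.

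**Remark 3** Some FOM iterates may be missing or large. Suppose that $x_j$ exists and $\|f-x_j\|\le E$ for $k\ge1$ of the indices $j\in\{0,\dots,m\}$. The same proof, using only these indices and $\varphi_1,\dots,\varphi_{k-1}$, gives $\rho_m\le E\sigma_k$. If $k\ge m/L$ for all large $m$, with $E$ and the positive integer $L$ fixed, then $\rho_m\le E\sigma_{\lceil m/L\rceil}$ for those $m$, and (2) still holds.

**Remark 4** For comparison, the argument of [11] can be condensed by quoting Weyl's inequality [15]: the eigenvalues $\lambda_j$ and singular values $s_j$ of a square matrix satisfy $\sum|\lambda_j|^p\le\sum s_j^p$ for all $p>0$. Assume that the Arnoldi algorithm does not terminate, and let $h_{i,j}=\langle Aw_j,w_i\rangle$. The matrix $[h_{i+1,j}]_{i,j=1}^n$ is triangular and its $j$-th singular value is at most $\sigma_j$, so $\sum h_{j+1,j}^p\le\sum\sigma_j^p$. Moreover,

$$\rho_m\le\|(I-P_m)Ax_m\|=h_{m+1,m}|\langle x_m,w_m\rangle|.$$

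Thus (2) holds as soon as the FOM iterates exist and their last coordinates $\langle x_m,w_m\rangle$ are bounded. This version leaves the determinant and majorization steps inside Weyl's inequality, and it compares sums rather than individual terms.

### 3.1 Self-adjoint operators

For self-adjoint operators, definite or not, (2) is correct as printed. This follows from the familiar device of placing the zeros of a residual polynomial at the dominant eigenvalues (cf. [6, Chapter 7]).

**Proposition 5** *Let $A$ be compact and self-adjoint, and let $Af=g$. Then $\rho_{2m+1}\le\rho_{2m}\le\sigma_{m+1}\|f\|$ for every $m$. In particular, (2) holds.*

**Proof.** Let $q(t)=\prod(1-t^2/\sigma_j^2)$, where the product runs over $j\le m$ with $\sigma_j>0$. Since $q(0)=1$ and $\deg q\le2m$, the vector $q(A)g=Aq(A)f$ is the residual of an element of $\mathcal K_{2m}$. Each nonzero eigenvalue $\lambda$ of $A$ satisfies $|\lambda|=\sigma_i$ for some $i$. If $i\le m$, then $q(\lambda)=0$. Otherwise every factor of $q(\lambda)$ lies in $[0,1]$, so $|\lambda q(\lambda)|\le\sigma_{m+1}$. Therefore $\|Aq(A)\|\le\sigma_{m+1}$. ■

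## 4 The role of the boundedness assumption

For matrices, any nonincreasing GMRES convergence curve is compatible with any nonzero eigenvalues [9]. In the same spirit, we prescribe the FOM iterates and build a compact operator around them. The first formula in (7) below is an instance of the known relation between FOM and GMRES residuals [1, 5].

**Lemma 6** *Let $\{e_j\}_{j\ge0}$ be an orthonormal basis of $\mathcal H$. Let $s_j,d_j>0$ satisfy $s_0=d_0=1$, $s_j\to0$ and $\sum_jd_j^{-2}=\infty$. There is an injective compact operator $A$ with dense range, whose singular values are the $s_j$ in nonincreasing order, such that for $f=e_0$ and $g=Af$:*

*(i) condition (D) holds;*

*(ii) the FOM iterates exist, are unique, and equal $x_j=e_0-d_je_j$;*

*(iii) the GMRES iterates are unique and satisfy*

$$\rho_m^{-2}=\sum_{j=0}^m\frac1{d_j^2s_j^2},\qquad f-f_m=\rho_m^2\sum_{j=0}^m\frac{e_j}{d_js_j^2}. \tag{7}$$

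**Proof.** Define $x_j=e_0-d_je_j$. Then $x_0=0$ and $x_1,x_2,\dots$ are linearly independent. If $y$ is orthogonal to all of them, then $\langle y,e_j\rangle=\langle y,e_0\rangle/d_j$ for all $j$, and the divergence of $\sum d_j^{-2}$ forces $y=0$. Orthonormalizing $x_1,x_2,\dots$ therefore gives an orthonormal basis $\{z_j\}_{j\ge1}$ of $\mathcal H$. Set

$$Ae_j=s_jz_{j+1},\qquad j\ge0.$$

This operator is compact and injective, has dense range, and has the required singular values. Moreover, $g=z_1$ and $g-Ax_j=d_js_jz_{j+1}$.

Let $V_m=\operatorname{span}\{x_1,\dots,x_m\}=\operatorname{span}\{z_1,\dots,z_m\}$. We have $\mathcal K_1=V_1$, and $\mathcal K_m=V_m$ implies

$$\mathcal K_{m+1}=\operatorname{span}\{g,Ax_1,\dots,Ax_m\}=V_{m+1}.$$

Thus $\mathcal K_m=V_m$ for all $m$, which proves (i).

Since $x_0=0$, each $x\in\mathcal K_m$ has a unique representation $x=\sum_{j=0}^m\beta_jx_j$ with $\sum_{j=0}^m\beta_j=1$. In these coordinates,

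$$f-x=\sum\nolimits_{j=0}^m\beta_jd_je_j,\qquad g-Ax=\sum\nolimits_{j=0}^m\beta_jd_js_jz_{j+1}.$$

The residual is orthogonal to $\mathcal K_m$ exactly when $\beta_0=\dots=\beta_{m-1}=0$, which proves (ii). By the Cauchy–Schwarz inequality,

$$1=\Big|\sum\nolimits_{j=0}^m\beta_j\Big|^2\le\|g-Ax\|^2\sum\nolimits_{j=0}^m(d_js_j)^{-2},$$

with equality exactly when $\beta_j$ is proportional to $(d_js_j)^{-2}$. This proves (iii). ■

**Theorem 7** *Let $\mathcal H$ be infinite dimensional and let $\{\varepsilon_m\}$ be a positive sequence tending to $0$. There is a solvable equation (1), with $A$ injective, of dense range and in $\mathcal C_p(\mathcal H)$ for every $p>0$, such that (D) holds, all FOM iterates exist and $\|f-f_m\|\to0$, but*

$$\rho_m\ge\varepsilon_m\quad\text{for all large } m.$$

*In particular, for $\varepsilon_m=1/\log(m+2)$ the implication (2) fails for every $p>0$.*

**Proof.** Choose integers $0=n_0<n_1<\dots$, with gaps of at least $2$, such that $\varepsilon_m\le4^{-k}/2$ whenever $k\ge1$ and $m\ge n_k$. Apply Lemma 6 with

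$$(s_j,d_j)=\begin{cases}(2^{-k},\,2^{-k}),& j=n_k,\\ (2^{-j},\,8^{j}),& j\notin\{n_0,n_1,\dots\}.\end{cases}$$

Its hypotheses hold, and $\sum_js_j^p\le2\sum_{j\ge0}2^{-jp}<\infty$ for every $p>0$. For $n_k\le m<n_{k+1}$, the first formula in (7) gives

$$16^k\le\rho_m^{-2}\le\sum\nolimits_{i=0}^k16^i+\sum\nolimits_{j\ge1}16^{-j}=\frac{16^{k+1}}{15}<4\cdot16^k.$$

Hence $\rho_m>4^{-k}/2\ge\varepsilon_m$ when $k\ge1$. The second formula gives

$$\|f-f_m\|\le16^{-k}\Big(\sum\nolimits_{i=0}^k8^i+\sum\nolimits_{j\ge1}2^{-j}\Big)\le2^{1-k},$$

so $f_m\to f$. ■

In this example $\|g-Ax_j\|=4^j$ for infinitely many $j$, so convergence of GMRES does not imply (B). What does hold in general is a bound on the best FOM residual obtained so far; see [4].

**Remark 8** Take instead $d_j=1$ and $s_j=1/j!$ in Lemma 6. Then $\|f-x_j\|=1$ for every $j$, so (B) holds. We have $\sigma_{m+1}=1/m!$ and, for $m\ge1$,

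$$1\le\frac{\sigma_{m+1}^2}{\rho_m^2}=\sum_{j=0}^m\Big(\frac{j!}{m!}\Big)^2\le1+\frac1m.$$

Thus the constant $1$ in (3) cannot be lowered.

Moreover, (7) gives $\langle f-f_m,e_m\rangle=\rho_m^2/\sigma_{m+1}^2\to1$. The convergence $\|f-f_m\|\to0$ asserted in [11, Theorem 9] can therefore fail even under (B) and (D). The other assertion of that theorem is that $\rho_m^2\le\sum_{i>m}a_i^2$ for some $\{a_i\}\in\ell_2$. It holds whenever $\rho_m\to0$, with $a_i^2=\rho_{i-1}^2-\rho_i^2$. For a solvable equation, $\rho_m\to0$ follows from (B) by Theorem 1, and also from (D), since $\rho_m\le\|A(I-P_m)f\|$.

## 5 Convergence of the singular values

As in [11, §5], assume that $A$ has infinite rank and that (D) holds. The $(m+1)\times m$ Arnoldi matrix $H_m$ represents the restriction $A:\mathcal K_m\to\mathcal K_{m+1}$. Its singular values $\sigma_1^{(m)}\ge\dots\ge\sigma_m^{(m)}$ thus come with unit vectors $v_k^{(m)}\in\mathcal K_m$ and $u_k^{(m)}\in\mathcal K_{m+1}$ such that

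$$Av_k^{(m)}=\sigma_k^{(m)}u_k^{(m)},\qquad P_mA^*u_k^{(m)}=\sigma_k^{(m)}v_k^{(m)}. \tag{8}$$

The convergence of these triplets is studied in [11, Theorems 17, 18, 21 and Propositions 19, 22] for Hilbert–Schmidt and for self-adjoint operators. The standard fact that $AP_m\to A$ in norm handles all compact operators together; we claim no novelty for this technique. We use that the $k$-th singular value of a compact operator equals its distance, in operator norm, from the operators of rank less than $k$ [7, Chapter II, §2].

**Theorem 9** *Let $A$ be compact and of infinite rank, and assume (D). Then $\delta_m:=\|A(I-P_m)\|\to0$ and, for $k\le m$,*

$$|\sigma_k-\sigma_k^{(m)}|\le\delta_m, \tag{9}$$

$$\|A^*u_k^{(m)}-\sigma_k^{(m)}v_k^{(m)}\|\le\delta_m, \tag{10}$$

$$\|(P_mA^*A-\sigma_k^2I)P_m\varphi_k\|\le\sigma_1\delta_m. \tag{11}$$

*If $\sigma_k$ is simple, then also $|\langle v_k^{(m)},\varphi_k\rangle|\to1$ and $|\langle u_k^{(m)},\psi_k\rangle|\to1$ as $m\to\infty$.*

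**Proof.** Splitting (4) after $n$ terms gives

$$\delta_m\le\sigma_{n+1}+\sum\nolimits_{i=1}^n\sigma_i\|(I-P_m)\varphi_i\|.$$

Letting first $m\to\infty$ and then $n\to\infty$ shows that $\delta_m\to0$. Since $\sigma_k^{(m)}$ is the $k$-th singular value of $AP_m$, the distance characterization gives (9). By (8), the vector in (10) is $(I-P_m)A^*u_k^{(m)}$. The vector in (11) is $-P_mA^*A(I-P_m)\varphi_k$. Both bounds follow.

Now fix $k$ and write $(\sigma,u,v)$ for the triplet in (8). By (9) and (10),

$$(A^*A-\sigma_k^2I)v=\sigma(A^*u-\sigma v)+(\sigma^2-\sigma_k^2)v\to0.$$

If $\sigma_k$ is simple, then $A^*A-\sigma_k^2I$ annihilates $\varphi_k$ and is bounded below on its orthogonal complement. Hence $v-\langle v,\varphi_k\rangle\varphi_k\to0$, that is, $|\langle v,\varphi_k\rangle|\to1$. The assertion for $u$ follows from $\sigma\langle u,\psi_k\rangle=\langle Av,\psi_k\rangle=\sigma_k\langle v,\varphi_k\rangle$ and $\sigma\to\sigma_k>0$. ■

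Since $H_m^*H_m$ represents $P_mA^*A$ on $\mathcal K_m$, inequality (11) is a quantitative form of [11, Theorem 18]. Simplicity of $\sigma_k$ is not listed in [11, Proposition 19], but it is needed. For a multiple singular value there are two orthogonal choices of $\varphi_k$, and the conclusion cannot hold for both.

## 6 Conclusion

When the FOM iterates exist and are bounded, the orthogonality of their residuals and a dimension count show that the GMRES residual decays at least as fast as the singular values. For solvable self-adjoint equations, the $\ell_p$ decay needs no such assumption. For general compact operators, even singular values in every $\ell_p$ together with (D) guarantee no rate of convergence. This complements the finite dimensional examples of poor GMRES performance in [8].

## References

[1] P. N. Brown, A theoretical comparison of the Arnoldi and GMRES algorithms, SIAM J. Sci. Statist. Comput. 12 (1991), 58–78.

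[2] N. Caruso, A. Michelangeli, P. Novati, On Krylov solutions to infinite-dimensional inverse linear problems, arXiv:1811.08202.

[3] N. Caruso, P. Novati, Convergence analysis of LSQR for compact operator equations, Linear Algebra Appl. 583 (2019), 146–164.

[4] T. Chen, G. Meurant, Near-optimal convergence of the full orthogonalization method, arXiv:2403.07259.

[5] J. Cullum, A. Greenbaum, Relations between Galerkin and norm-minimizing iterative methods for solving linear systems, SIAM J. Matrix Anal. Appl. 17 (1996), 223–247.

[6] H. W. Engl, M. Hanke, A. Neubauer, Regularization of Inverse Problems. Kluwer, Dordrecht, 1996.

[7] I. C. Gohberg, M. G. Krein, Introduction to the Theory of Linear Nonselfadjoint Operators. American Mathematical Society, Providence, 1969.

[8] S. Gazzola, S. Noschese, P. Novati, L. Reichel, Arnoldi decomposition, GMRES, and preconditioning for linear discrete ill-posed problems, arXiv:1806.06599.

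[9] A. Greenbaum, V. Pták, Z. Strakoš, Any nonincreasing convergence curve is possible for GMRES, SIAM J. Matrix Anal. Appl. 17 (1996), 465–469.

[10] I. Moret, A note on the superlinear convergence of GMRES, SIAM J. Numer. Anal. 34 (1997), 513–516.

[11] P. Novati, Some properties of the Arnoldi based methods for linear ill-posed problems, SIAM J. Numer. Anal. 55 (2017), 1437–1455. Statements are cited from the version in which they are numbered consecutively from 1 to 23.

[12] Y. Saad, Krylov subspace methods for solving large unsymmetric linear systems, Math. Comp. 37 (1981), 105–126.

[13] Y. Saad, M. H. Schultz, GMRES: a generalized minimal residual algorithm for solving nonsymmetric linear systems, SIAM J. Sci. Statist. Comput. 7 (1986), 856–869.

[14] H. F. Walker, Residual smoothing and peak/plateau behavior in Krylov subspace methods, Appl. Numer. Math. 19 (1995), 279–286.

[15] H. Weyl, Inequalities between the two kinds of eigenvalues of a linear transformation, Proc. Nat. Acad. Sci. U.S.A. 35 (1949), 408–411.
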